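# The Price of Unknown Demand in Large Markets under Uniform Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the i.i.d. prophet inequality when the number of buyers $n$ is unknown and buyers arrive at uniformly random times. Gravin, Li and Wang showed, by a computer search over markets with at most ten buyers, that the known-demand ratio $\alpha\approx0.745$ is unattainable in this model. We ask whether this is a small-market effect: does the seller recover $\alpha$ if the adversary must send at least $N$ buyers?

The answer is no for every $N$. The optimal ratio against the prophet is $\alpha-(\kappa+o(1))/N$ for an explicit constant $\kappa>0$. The hard demand is negative binomial, and the matching algorithm biases its demand estimate towards the locally hardest market size. Policies that use only quantiles, which attain $\alpha$ when demand is known, have a strictly larger leading loss. Against the optimal online policy that knows $n$, the optimal ratio is $1-\Theta(N^{-2/3})$. The previous guarantee on the loss was $O(N^{-1/4})$ for both benchmarks.

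## 1 Introduction

A seller who posts prices for one item must weigh each offer against the buyers still to come. We study what it costs to infer their number from the arrivals seen so far.

**Prophet Inequality.** Suppose that $n$ buyers have i.i.d. values from a known distribution. A seller who knows $n$ can secure a fraction $\alpha\approx0.745$ of the expected maximum value, and no larger fraction works for all $n$ [5, 8, 9].

**Unknown Demand.** In the model of Gravin, Li and Wang [7], an adversary chooses $n$ and the seller learns it from uniformly distributed arrival times. They identify small demand as the main difficulty, and their separation from $\alpha$ uses $n\le10$.

It is plausible that the separation disappears in large markets. With $n$ known, the worst-case ratio exceeds $\alpha$ by $\Theta(1/n)$, and this surplus might pay for learning. We compute both the surplus and the cost of learning, and find that the cost is larger.

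### 1.1 Our Setting

The arrival times $t_1<\dots<t_n$ are the order statistics of $n$ independent uniform points in $[0,1]$. The values $v_i$ are i.i.d. from a known distribution $F$ on $[0,\infty)$ with finite positive mean, independently of the times. The seller sees $(t_i,v_i)$ and irrevocably accepts or rejects. We write $\mathsf{ALG}(n)$ for the expected accepted value, which counts zero if nobody is accepted.

We represent $v_i=F^{-1}(1-u_i)$ by a uniform *rank* $u_i$, breaking ties at random. A *quantile policy* sees only the pairs $(t_i,u_i)$ and does not depend on $F$.

**Benchmarks.** The prophet obtains $\mathsf{OFF}(n)=\mathbb E[\max_i v_i]$. The best online policy that knows $n$ obtains $\mathsf{ON}(n)$.

**Competitive ratios.** For $\mathsf B\in\{\mathsf{OFF},\mathsf{ON}\}$, define
$$\Gamma_{\mathsf B}(N)=\inf_F\,\sup_{\mathsf{ALG}}\,\inf_{n\ge N}\frac{\mathsf{ALG}(n)}{\mathsf B(n)},\qquad
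\Gamma^{\rm q}_{\mathsf{OFF}}(N)=\sup_{\text{quantile }\mathsf{ALG}}\,\inf_F\,\inf_{n\ge N}\frac{\mathsf{ALG}(n)}{\mathsf{OFF}(n)}.$$

**Known Bounds.** We use the classical inequality $\mathsf{ON}(n)\ge\alpha\,\mathsf{OFF}(n)$. Here $\alpha=1/(1+b)<3/4$, and $b$ solves $\int_0^1(b+y-y\ln y)^{-1}dy=1$ [5, 8, 9].

Gravin, Li and Wang [7] prove $\frac{\ln3}{2}\le\Gamma_{\mathsf{OFF}}(1)<0.739$. Their large-demand estimate (inequality (2) there) gives $\Gamma_{\mathsf{ON}}(N)\ge1-O(N^{-1/4})$. D. Li [10] shows that the worst-case ratio for known $n$ is $\alpha+(C+o(1))/n$, with $C\approx0.2435$. Together these give
$$\alpha-O(N^{-1/4})\le\Gamma_{\mathsf{OFF}}(N)\le\alpha+O(1/N),$$
which leaves the sign of the gap open.

### 1.2 Related Work

Two classical results show that uncertain demand can be free. Bruss [3] proved that, with uniform arrival times, the secretary guarantee $1/e$ holds for every unknown $n$. Allaart [2] proved that the ratio $\alpha$ holds for Poisson arrivals of known rate. Our hard instance is a Poisson process whose rate is slightly uncertain.

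Bruss [4] studied best choice with an unknown Poisson rate. Wästlund [11] studied the minimax problem of selecting the last of an unknown number of uniform arrivals. Prophet inequalities with a random horizon of known law appear in [1, 6].

Our analysis of nearly worst-case distributions keeps the remainders in the Jensen and tangent-line argument for the Hill–Kertz bound [8], as presented in [10]. Our step distributions are variants of the extremal ones there, and the constant $C$ is due to [10]. We also use three standard statistical tools: Gamma–Poisson conjugacy, linear shrinkage and Le Cam's two-point method.

### 1.3 Our Results

Let $x(t)$ solve $x'=1+x+be^{x}$ with $x(0)=0$. By the definition of $b$, it blows up at $t=1$. Put
$$g(t)=e^{\int_0^tx},\qquad C=\frac{\alpha}{2\int_0^1g},\qquad A=\ln\frac1{1-\alpha}-1,$$
$$V_\rho(t)=\frac{\rho(1-t)}{1-t+\rho t},\qquad M(\rho)=\int_0^1V_\rho(t)\,x'(t)\,dt .$$

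**The exact loss against the prophet.** Our main result is proved in Sections 3–5.

**Theorem 1.1.** *As $N\to\infty$,*
$$\Gamma_{\mathsf{OFF}}(N)=\alpha-\frac{\kappa+o(1)}{N},\qquad\text{where}\quad\kappa=C\Big(\max_{\rho\ge1}\{M(\rho)-A\rho\}-1\Big)>0 .$$

Since $\Gamma_{\mathsf{OFF}}$ is nondecreasing, it follows that $\Gamma_{\mathsf{OFF}}(N)<\alpha$ for every $N$. The proof needs no computer. The algorithm does not use $N$, while the impossibility holds even if the seller is told $n$ to within $O(N^{2/3})$.

**Quantiles do not suffice.** With known demand, a quantile policy attains $\alpha$ [5]. The single-threshold rules of [7] are also quantile policies.

**Theorem 1.2.** *We have $\Gamma^{\rm q}_{\mathsf{OFF}}(N)\le\alpha-(\kappa_{\rm q}-o(1))/N$, where*
$$\kappa_{\rm q}=C\left(\int_0^1\frac{1-t}{t}\cdot\frac{(tx'+x)^2}{x'}\,dt-1\right)>\kappa .$$

Rough quadrature gives $\kappa\approx0.05$ and $\kappa_{\rm q}\approx0.14$. The proofs do not use these values.

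**The rate against the online benchmark.** Section 6 shows that the two benchmarks have different learning rates.

**Theorem 1.3.** $\Gamma_{\mathsf{ON}}(N)=1-\Theta(N^{-2/3})$.

## 2 Preliminaries

All asymptotic estimates are uniform in $F$. Their constants may depend on a fixed parameter $\rho$.

### 2.1 The limiting curve

Let $y=e^{-x}$. Then $y'=-(b+y+xy)$ and $y''=-xy'$. It follows that
$$b\le-y'\le1+b,\qquad y(t)\ge b(1-t),\qquad -gy'=\frac1\alpha,\qquad g(1)=\frac1{1-\alpha}.$$
In particular, $(1-t)x'(t)$ is bounded. Integrating $g'(b+y)$ by parts gives the first identity below. Substituting $x(b+y)=-xy'-x^2y$ in it gives the second:
$$\int_0^1x(b+y)g=\frac1\alpha,\qquad A=\alpha\int_0^1x^2yg=\int_0^1\frac{x^2}{x'}. \tag{1}$$
Define
$$\varphi(t)=\frac{\rho^2t(1-t)}{(1-t+\rho t)^2},\quad\psi(t)=\frac{(1-t)^2}{(1-t+\rho t)^2},\quad P(\rho)=\int_0^1\varphi x',\quad Q(\rho)=\int_0^1\psi x'.$$
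Then $M=P+\rho Q$ and $M'=Q$.

**Lemma 2.1.** *The function $M(\rho)-A\rho$ has a unique maximizer $\rho^*>1$. Moreover, $Q(\rho)<A$ for $\rho>\rho^*$, and $0<\kappa=C(P(\rho^*)-1)<\kappa_{\rm q}$.*

*Proof.* We have $M(1)=\int_0^1x=A+1$. Since $x'\ge1/\alpha$ and $\alpha<3/4$,
$$Q(1)\ge\frac1{3\alpha}>\frac49>\ln4-1>A .$$
The function $Q$ decreases strictly to $0$. So $\rho^*$ is the solution of $Q=A$, and all claims follow except $\kappa<\kappa_{\rm q}$.

For that claim, let $a=t+x/x'$. By (1),
$$\int_0^1(1-a)^2x'=\int_0^1\big((1-t)^2x\big)'+\int_0^1\frac{x^2}{x'}=A.$$
Minimizing a quadratic gives $\frac{1-t}{t}a^2+\rho(1-a)^2\ge V_\rho(t)$, with equality only if $a\le1$. Near $t=1$ we have $x>(1-t)x'$, so $a>1$ there. Multiplying by $x'$ and integrating at $\rho=\rho^*$ proves the claim. ∎

### 2.2 Regret of a pricing policy

Point masses are trivial, so we exclude them. Write
$$S(p)=\Pr[v>p],\qquad w_m=\mathsf{ON}(m),\qquad d_m=w_{m+1}-w_m=\int_{w_m}^\infty S>0,$$
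$$S_m=S(w_m),\qquad\mu_m=S_m-S_{m+1},\qquad r_m=1-d_m/d_{m-1}.$$
The number $r_m$ is the average of $S$ on $[w_{m-1},w_m]$, so $r_{m+1}\le S_m\le r_m$. The sequence $w_m$ is concave with $w_0=0$. In particular, $d_m\le w_m/m$.

A policy *errs* at buyer $i$ if it reaches that buyer and either accepts $v_i<w_{n-i}$ or rejects $v_i>w_{n-i}$.

**Lemma 2.2.** *Every policy satisfies*
$$\mathsf{ON}(n)-\mathsf{ALG}(n)=\sum_{i=1}^n\mathbb E\big[\,|v_i-w_{n-i}|\cdot\mathbb I[\text{errs at }i]\,\big].$$

*Proof.* Let $\tau$ be the stopping index, and put $Z_i=v_\tau\mathbb I[\tau\le i]+w_{n-i}\mathbb I[\tau>i]$. The event $\{\tau\ge i\}$ is independent of $v_i$, and $w_{n-i+1}=\mathbb E\max\{v_i,w_{n-i}\}$. Hence the $i$-th summand equals $\mathbb E[Z_{i-1}-Z_i]$. ∎

Now consider $n'$ buyers. For $K\le m<n'$, the buyer who has $m$ successors is accepted if and only if her value exceeds $w_{j_m}$, where the indices $j_m$ are fixed. The last $K$ buyers are handled by a policy of value $w_K-R_0$.

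Say that $l$ is *crossed at $m$* if $\min(m,j_m)\le l<\max(m,j_m)$, and let
$$X_l=\sum_{m:\ l\text{ is crossed at }m}(|l-m|+1).$$

**Lemma 2.3.** *Let $\varepsilon\le\frac12$. Suppose that $\sum_{l=\min(m,j_m)}^mS_l\le\varepsilon$ for each $K\le m<n'$, and that $\sum_{m=K}^{n'-1}(S_m-S_{j_m})^+\le\varepsilon$. Then the regret with respect to $w_{n'}$ is at most*
$$e^{4\varepsilon}d_{n'}\Big(\sum_l\mu_lX_l+\frac{R_0}{d_K}\Big).$$

*Proof.* For $m\ge K-1$, the buyer with $m$ successors is reached with probability
$$\prod_{l=m+1}^{n'-1}(1-S_{j_l})\le e^{2\varepsilon}\prod_{l=m+1}^{n'-1}(1-S_l)\le e^{2\varepsilon}\frac{d_{n'}}{d_{m+1}} .$$
For $m\ge K$, an error at this buyer requires $v\in(w_l,w_{l+1}]$ for some $l$ crossed at $m$. This event has probability $\mu_l$. The error then costs at most
$$(|l-m|+1)\,d_{\min(m,j_m)}\le e^{2\varepsilon}(|l-m|+1)\,d_{m+1}.$$
Apply Lemma 2.2. ∎

### 2.3 Critical distributions

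Define the *surplus* $\sigma(m)=\mathsf{ON}(m)-\alpha\,\mathsf{OFF}(m)\ge0$. Call $F$ *critical at $n$* if
$$S(0)\le\frac{10\ln n}{n}\qquad\text{and}\qquad\sigma(n)\le2n^{-1/100}\,\mathsf{OFF}(n).$$
The next lemma says that critical distributions all have the same shape, and that their surplus is locally a parabola. Its proof is in the appendix.

**Lemma 2.4.** *Let $F$ be critical at $n$, and let $d=d_n$. As $n\to\infty$:*

1. $\sum_{l=1}^n|S_l-x(1-l/n)/n|=o(1)$, *and* $d_l=(g(1-l/n)+o(1))d$ *uniformly for* $0\le l\le n$.
2. $d/2=(C+o(1))\mathsf{OFF}(n)/n$ *and* $\sigma(n)\ge(\frac12-o(1))d$.
3. *Uniformly for $|m-n|\le n^{0.99}$, we have $d_m=(1+o(1))d$ and*
$$\sigma(m+1)-2\sigma(m)+\sigma(m-1)=(A+o(1))\,d/n.$$
4. $\int_{w_n}^\infty S^2=O(\sigma(n)\log n/n^2)$.

### 2.4 Arrival times

Let $\delta_i=i-nt_i$, with $t_0=0$ and $t_{n+1}=1$. Let $\mathcal E$ be the event that
$$|\delta_i-\delta_j|\le\sqrt{|i-j|}\,\log^2n\qquad\text{for all }0\le i,j\le n+1 .$$
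The difference $t_j-t_i$ is distributed as $t_{j-i}$ for $i<j$. Chernoff bounds therefore give $\Pr[\mathcal E]=1-n^{-\omega(1)}$. The Beta moments give $\mathbb E\,\delta_i^4=O(i^2)$.

## 3 Shrinkage Algorithm Description

The seller can afford larger errors at demands where the surplus is larger. Algorithm 1 therefore locates $n$ roughly, finds the nearby demand $n_0$ of least surplus, and pulls all later estimates towards $n_0$.

**Algorithm 1.** *Input:* a parameter $\rho>\rho^*$ and the distribution $F$.

1. *Pilot.* Let $k$ be the first index with $k^9t_k\ge1$. Accept buyer $i\le k$ if $u_i\le q:=t_1^{3/2}$.
2. *Truncation.* Put $\tilde n=k/t_k$. Treat each value as $\tilde v_i=v_i\,\mathbb I[u_i\le3\ln\tilde n/\tilde n]$. Compute $w_m$ and $\sigma(m)$ for this truncated distribution.
3. *Anchor.* Let $n_0$ minimize $\sigma(m)$ over the integers with $|m-\tilde n|\le\tilde n^{29/30}$.
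4. *Pricing.* For $i>k$, set
$$\hat n_i=n_0+\frac{\rho\,(i-n_0t_i)}{1-t_i+\rho t_i}.$$
Accept buyer $i$ if $\tilde v_i>w_j$, where $j=\max\{0,\lfloor\hat n_i\rfloor-i\}$.

Each decision is a posted price with random tie-breaking, and the prices depend only on $F$ and the arrival times. The pilot has to allow sales, because discarding even one buyer costs order $1/n$.

## 4 Shrinkage Algorithm Analysis

**Theorem 4.1.** *Fix $\rho>\rho^*$ with $P(\rho)>1$. Uniformly in $F$, Algorithm 1 satisfies*
$$\frac{\mathsf{ALG}(n)}{\mathsf{OFF}(n)}\ge\alpha-\frac{C(P(\rho)-1)+o(1)}{n}.$$

Letting $\rho\downarrow\rho^*$ gives the lower bound in Theorem 1.1.

*Proof.* Call the pilot history $(k,t_1,\dots,t_k)$ *good* if, given it, $\mathcal E$ has probability at least $1-n^{-2}$. By Markov's inequality, the pilot is good with probability $1-O(n^{-2})$. We condition on a good pilot. Then
$$k\sim n^{1/10},\qquad kq=o(1/n),\qquad\tilde n=n\big(1+O(n^{-1/20}\log^2n)\big).$$
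So $n$ lies in the window of line 3, and $h:=n-n_0=O(n^{29/30})$.

Truncation replaces $S$ by $\min\{S,3\ln\tilde n/\tilde n\}$. It therefore retains at least a $1-n^{-2}$ fraction of $\mathsf{OFF}(n)=\int(1-(1-S)^n)$. From now on all quantities refer to the truncated distribution. In particular, $S_0=O(\log n/n)$. Write $d=d_n\le\mathsf{OFF}(n)/n$.

**First Step: the pilot.** Let $R$ be the expected regret of line 4 with respect to $w_{n-k}$, and let $\pi=\int\min\{S,q\}$. The algorithm earns at least $(1-kq)(k\pi+w_{n-k}-R)$. Also,
$$w_n-w_{n-k}\le kd_{n-k}=kd+o(d).$$
Hence
$$\mathsf{ALG}(n)-\alpha\mathsf{OFF}(n)\ge\sigma(n)-R-k(d-\pi)-o(\mathsf{OFF}(n)/n). \tag{2}$$
The pilot term satisfies
$$d-\pi\le\int_{w_n}^\infty(S-q)^+\le\min\Big\{d,\ \frac1{4q}\int_{w_n}^\infty S^2\Big\}. \tag{3}$$

**Second Step: the estimation error.** We show that, with $s_l=(1-l/n)^+$,
$$R\le(1+o(1))\frac d2\sum_l\mu_l\big(n\varphi(s_l)+h^2\psi(s_l)\big)+o(d)\Big(1+\frac{h^2}n\Big)+\frac{\mathsf{OFF}(n)}{n^2}. \tag{4}$$
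The last term accounts for the failure of $\mathcal E$. So fix arrival times in $\mathcal E$. The error of the estimate is
$$e_i=\hat n_i-n=\frac{\rho\delta_i-h(1-t_i)}{1-t_i+\rho t_i}.$$
For $m=n-i$ we have $j_m-m=\max\{-m,\lfloor e_i\rfloor\}$. Moreover,
$$|e_i|+1\le H:=\lceil|h|+2\rho\sqrt n\log^2n\rceil=O(n^{29/30}).$$
Both sums in the hypothesis of Lemma 2.3 are at most $(H+1)S_0=o(1)$, the second by telescoping. We apply that lemma with $K=0$ and $n'=n-k$.

For $|i-i'|\le H$, the event $\mathcal E$ gives $|e_i-e_{i'}|=O(\zeta)$, where
$$\zeta=\sqrt H\log^2n+H^2/n,\qquad\zeta H=O\big(n^{-1/70}(n+h^2)\big).$$
Let $i(l)$ be the index in $\{k+1,\dots,n\}$ closest to $n-l$. If $l$ is crossed at $m=n-i$, then $|i-i(l)|\le H$. Thus $l-m$ lies within $O(\zeta)$ of the interval between $0$ and $e_{i(l)}$. Summing over these integers gives
$$X_l\le\tfrac12e_{i(l)}^2+O(\zeta H)=\frac12\left(\frac{\rho\delta_{i(l)}-h(1-s_l)}{1-s_l+\rho s_l}\right)^2+O(\zeta H).$$
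The equality uses $|t_{i(l)}-s_l|=O(\log^2n/\sqrt n)$.

Given the pilot, the remaining times are uniform order statistics on $[t_k,1]$. The Beta moments give
$$\mathbb E\,\delta_{i(l)}=O(k),\qquad\mathbb E\,\delta_{i(l)}^2=ns_l(1-s_l)+O(k^2).$$
Consequently,
$$\mathbb E\big[X_l\,\mathbb I[\mathcal E]\big]\le\tfrac12\big(n\varphi(s_l)+h^2\psi(s_l)\big)+O\big(n^{-1/70}(n+h^2)\big).$$
Since $\sum_l\mu_l=O(\log n/n)$, this proves (4).

**Third Step: comparison with the surplus.** Inequality (4) always gives $R=O(n^{-1/15}\log n)\mathsf{OFF}(n)$. If $\sigma(n)>n^{-1/100}\mathsf{OFF}(n)$, the right side of (2) is therefore positive.

Otherwise the distribution is critical at $n$. It is also critical at $n_0$, because $\sigma(n_0)\le\sigma(n)$ and $\mathsf{OFF}(n_0)\sim\mathsf{OFF}(n)$ by concavity.

For $f\in\{\varphi,\psi\}$ we have $f(1)=0$. Summation by parts and Lemma 2.4(1) give
$$n\sum_l\mu_lf(s_l)\le n\sum_{l=1}^nS_l\big(f(s_l)-f(s_{l-1})\big)=-\int_0^1xf'+o(1)=\int_0^1fx'+o(1).$$
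So (4) becomes
$$R\le\frac d2\Big(P(\rho)+o(1)+(Q(\rho)+o(1))\frac{h^2}n\Big).$$
The first difference of $\sigma$ from $n_0$ towards $n$ is nonnegative, by the choice of $n_0$. Lemma 2.4(2) at $n_0$ and Lemma 2.4(3) then give
$$\sigma(n)\ge\sigma(n_0)+(A-o(1))\frac dn\cdot\frac{|h|(|h|-1)}2\ge\frac d2\Big(1-o(1)+(A-o(1))\frac{h^2}n\Big).$$

If $t_1\ge n^{-6/5}$, then (3) and Lemma 2.4(4) bound $k(d-\pi)$ by $O(n^{-1/10}\log n)\,\sigma(n)$. The event $t_1<n^{-6/5}$ has probability at most $n^{-1/5}$. On it we use $k(d-\pi)\le kd$, which contributes $O(n^{-11/10})\mathsf{OFF}(n)$ after averaging over the pilot.

Since $Q(\rho)<A$, the terms in $h^2$ make a nonnegative contribution to (2). What remains is $-\frac d2(P(\rho)-1+o(1))$. Lemma 2.4(2) and averaging over the pilot finish the proof. ∎

## 5 Separation from the I.I.D. Prophet Inequality at Every Scale

**The value distributions.** For large $n$, define $F_n$ as follows. Put $d_0=1$ and, for $1\le m<n$,
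$$r_m=1-y(1-m/n)^{1/(n-1)},\qquad d_m=(1-r_m)d_{m-1},\qquad w_m=d_0+\dots+d_{m-1}.$$
Let $S=r_m$ on $[w_{m-1},w_m)$. Let $S=n^{-3}$ on the next interval of length $n^3d_{n-1}$, and $S=0$ beyond it.

Then $\int_{w_m}^\infty S=d_m$, so this notation agrees with Section 2.2. A rank in $(r_{l+1},r_l)$ has value $w_l$, for $1\le l<n$. Throughout this section, $d=1-\alpha$.

**Lemma 5.1.** *The distribution $F_n$ is critical at $n$, with $d_n=d+o(1)$ and $\sigma(n)=d/2+o(1)$.*

The proof is in the appendix.

**The demand.** Fix $\rho>1$ and put $\nu=1/(\rho-1)$. Draw $\Lambda$ from the Gamma distribution with shape $\nu N$ and rate $\nu$. Let buyers arrive as a Poisson process of rate $\Lambda$ on $[0,1]$.

The demand $n$ is negative binomial with mean $N$ and variance $\rho N$. Given $n$, the arrival times are uniform. The event $\mathcal T=\{|n-N|\le N^{2/3}\}$ fails with probability $N^{-\omega(1)}$. Since $\mathsf{OFF}(n)\le n$, demands outside $\mathcal T$ are negligible below.

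We treat two scenarios together, each with a function $\eta$:

- **(a)** Values come from $F_N$, the policy is arbitrary, and $\eta=x'$.
- **(b)** Values come from $F_n$ (from $F_N$ outside $\mathcal T$), the policy is a quantile policy, and $\eta=tx'+x$.

In both scenarios we may regard the policy as observing times and ranks only.

**Lemma 5.2.** *In both scenarios, uniformly over policies,*
$$\mathbb E[\mathsf{ON}(n)-\mathsf{ALG}(n)]\ge\frac d2\int_0^1V_\rho\,\frac{\eta^2}{x'}\,dt-o(1).$$

*Proof.* We may assume that the left side is $O(1)$. Fix constants $\varepsilon>0$ and $K>0$. Consider a buyer $i$ with $t:=i/N\in[\varepsilon,1-\varepsilon]$. All estimates are uniform over such $i$.

*Reaching buyer $i$.* By Lemma 2.2, the probability of ever accepting a value $v_j\le w_{n-j}-\sqrt N$ is $O(N^{-1/2})$. On $\mathcal T$ we have $d_l=\Omega(1)$ for $l\le n$. So the probability that $v_j\le w_{n-j}-\sqrt N$ for all $j<i$ is at least
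$$\prod_{j<i}\big(1-S_{n-j-O(\sqrt N)}\big)=\frac1{g(t)}-o(1),$$
by Lemma 2.4(1). Hence the policy reaches buyer $i$ with probability at least $1/g(t)-o(1)$.

*The cost of an error.* Let $\theta(n)=r_{n-i}$, the optimal rank threshold for known $n$. In scenarios (a) and (b) respectively,
$$\theta(n)=1-\exp\Big(-\frac{x((i+N-n)/N)}{N-1}\Big),\qquad\theta(n)=1-\exp\Big(-\frac{x(i/n)}{n-1}\Big).$$
Put $W=-\eta(t)(n-N)/\sqrt N$. On $\mathcal T$, the mean value theorem gives
$$\theta(n)=\theta(N)+(1+o(1))WN^{-3/2}.$$
Near the index $n-i$, consecutive $r_l$ differ by $(x'(t)+o(1))/N^2$. Consecutive $w_l$ differ by $d\,g(t)+o(1)$. Thus, for a rank $u_i=\theta(N)+zN^{-3/2}$ with $|z|\le K$,
$$v_i-w_{n-i}=\frac{d\,g(t)\sqrt N}{x'(t)}\big(W-z+o(1)(1+|W|)\big). \tag{5}$$

*The seller's information.* Given all observations up to and including buyer $i$, the rate $\Lambda$ is Gamma with shape $\nu N+i$ and rate $\nu+t_i$. Given $\Lambda$ as well, $n-i$ is Poisson with mean $\Lambda(1-t_i)$. So the posterior of $n$ depends only on $t_i$, and
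$$\frac{\operatorname{Var}(n\mid t_i)}N=\frac{(\nu+t)(1-t_i)(\nu+1)}{(\nu+t_i)^2}=V_\rho(t)+o(1)\quad\text{in probability.}$$

By (5), whichever decision the policy makes, the $i$-th term of Lemma 2.2 has expectation at least
$$\frac{d\,g(t)}{Nx'(t)}\Big(\mathbb E\big[\mathbb I[i\text{ is reached}]\,\ell\big]-o(1)\Big),$$
where
$$\ell=\int_{-K}^K\min\big\{\mathbb E[(z-W)^+\mid t_i],\ \mathbb E[(W-z)^+\mid t_i]\big\}\,dz .$$
The minimum switches at the conditional mean of $W$. Over the whole line, the integral therefore equals $\frac12\operatorname{Var}(W\mid t_i)$. The part outside $[-K,K]$ has expectation at most $\frac12\mathbb E[((|W|-K)^+)^2]=O(K^{-2})$, because $\mathbb EW^4=O(1)$.

Hence buyer $i$ contributes at least
$$\frac d{2N}\Big(V_\rho(t)\frac{\eta(t)^2}{x'(t)}-O(K^{-2})-o(1)\Big).$$
Sum over $i$, and let $N\to\infty$, $K\to\infty$ and $\varepsilon\to0$, in that order. ∎

*Proof of the upper bound in Theorem 1.1.* Use scenario (a) with $\rho=\rho^*$. On $\mathcal T$, Lemma 2.4(3) gives
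$$\sigma(n)=\sigma(N)+(n-N)\big(\sigma(N+1)-\sigma(N)\big)+(A+o(1))\frac d{2N}(n-N)(n-N-1).$$
The linear term has mean zero, so $\mathbb E\,\sigma(n)=\frac d2(1+A\rho^*)+o(1)$. Subtracting the regret of Lemma 5.2 yields
$$\mathbb E[\mathsf{ALG}(n)-\alpha\mathsf{OFF}(n)]\le-\frac d2\big(M(\rho^*)-A\rho^*-1\big)+o(1).$$
On $\mathcal T$ we have $d/2=(C+o(1))\mathsf{OFF}(n)/N$. Every policy therefore has ratio at most $\alpha-(\kappa-o(1))/N$ at some $n\ge N-N^{2/3}$. Since $N-N^{2/3}\sim N$, the bound follows. ∎

*Proof of Theorem 1.2.* In scenario (b), Lemma 5.1 gives $\sigma(n)=d/2+o(1)$ throughout $\mathcal T$. The same subtraction shows that the leading loss is at least $C\big(\int_0^1V_\rho\eta^2/x'-1\big)$. As $\rho\to\infty$, the function $V_\rho(t)$ increases to $(1-t)/t$. Lemma 2.1 gives $\kappa_{\rm q}>\kappa$. ∎

## 6 The Online Benchmark

We prove the two bounds in Theorem 1.3. The exponent $2/3$ comes from a balance: after $i$ arrivals the demand is known to within about $n/\sqrt i$, and this error equals $i$ when $i=n^{2/3}$.

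### 6.1 An algorithm with loss $O(n^{-2/3})$

**Algorithm 2.**

1. Reject buyers while $i^2t_i<1$.
2. Afterwards, set $\hat n=i/t_i$ at each arrival. Once $\hat n-i\le\hat n^{3/5}$, freeze $\hat n$.
3. Accept buyer $i$ if $v_i>w_j$, where $j=\max\{0,\lfloor\hat n-\hat n^{1/3}\rfloor-i\}$.

**Proposition 6.1.** *Algorithm 2 earns at least $(1-O(n^{-2/3}))\mathsf{ON}(n)$.*

*Proof.* We may work on $\mathcal E$. Line 1 skips $k=\Theta(n^{1/3})$ buyers, which costs at most $(k/n)w_n$. Before freezing, with $m=n-i$,
$$|j_m-m|\le D_i:=2n|\delta_i|/i+2n^{1/3}.$$
This is $O(n^{5/6}\log^2n)$ in general, and $O(\sqrt{m+1}\log^2n+n^{1/3})$ for $m\le n/2$.

The estimate therefore freezes with $K\sim n^{3/5}$ buyers left, and its error at that moment is $o(n^{1/3})$. From then on $j_m=(m-c)^+$ for some $0\le c\le2n^{1/3}$. This final phase earns at least $w_{K-c}$, so $R_0\le c\,d_{K-c}$. In both phases,
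$$|j_m-m|\le n^{-1/7}m\qquad\text{for }m\ge n^{3/5}/6. \tag{6}$$
Put $L=20\ln n$. There are two cases.

*Case A: $S_l>L/l$ for some $l\in[n^{3/5}/2,n]$.* By (6), each buyer with $l/3\le m\le2l/3$ buys with probability at least $L/l$ if reached. So with probability $1-n^{-5}$ the item sells at a price of at least $w_{\lceil l/4\rceil}$. Moreover,
$$w_n-w_{\lceil l/4\rceil}\le n\,d_{\lceil l/4\rceil}\le ne^{-L/4}d_0\le n^{-4}w_n .$$

*Case B: $S_l\le L/l$ throughout that range.* We apply Lemma 2.3 with $n'=n-k$. By (6), the first sum in its hypothesis is $O(n^{-1/7}L)$. Telescoping on dyadic ranges of $m$ bounds the second by $O(n^{-1/7}L\log n)$.

We have $R_0/d_K=O(n^{1/3})$, since $cL/K=o(1)$. Also $d_{n'}=O(w_n/n)$. It remains to bound $d_{n'}\sum_l\mu_lX_l$.

An index $l<n/4$ can be crossed only if $l\ge n^{3/5}/2$. In that case $X_l=O(l\log^4n+n^{2/3})$. Summing over dyadic ranges gives
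$$\sum_{l<n/4}\mu_lX_l=O(L\log^5n+Ln^{1/15})=O(n^{1/3}).$$

For $l\ge n/4$ we use $\mathbb ED_i^4=O(n^4/i^2)$. Splitting the buyers at $i=n^{2/3}$ and applying Markov's inequality to the later ones gives
$$\mathbb E\big[X_l\,\mathbb I[\mathcal E]\big]\le\sum_{i\le n^{2/3}}\mathbb E[D_i+1]+2\sum_{z\ge0}(z+1)\min\Big\{1,\frac{O(n^{8/3})}{z^4}\Big\}=O(n^{4/3}).$$
These indices have total mass $\sum_{l\ge n/4}\mu_l\le s:=S_{\lceil n/4\rceil}$, and
$$s\,d_{n'}\le s\,e^{-sn/8}d_{\lfloor n/8\rfloor}=O(w_n/n^2).$$
Every contribution is thus $O(n^{-2/3})w_n$. ∎

### 6.2 A matching impossibility

**Proposition 6.2.** *For large $N$ there is a three-point distribution on which every policy loses a fraction $\Omega(N^{-2/3})$ of $\mathsf{ON}(n)$ at some $n\in[N/2,2N]$.*

*Proof.* Let $p=(1-1/N)^N$. The value equals $1$ or $\frac{1+p}{1-p}$, each with probability $\frac1{2N}$, and is $0$ otherwise. Then
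$$w_m=\frac{1-(1-1/N)^m}{1-p}\quad\text{for }m\le N,$$
so $w_N=1$. For $N/2\le m\le2N$ we have $w_m=\Theta(1)$ and $d_m=\Theta(1/N)$.

Take $h=\lfloor cN^{2/3}\rfloor$, $n_1=N-h$ and $n_2=N+2h$. Consider a buyer $i\le h$ of value $1$. Accepting her costs $\Omega(h/N)$ under $n_1$, and rejecting her costs $\Omega(h/N)$ under $n_2$.

The increments of $-\ln(1-t_i)$ are independent exponentials with rates $n-i+1$. Hence the two laws of $(t_1,\dots,t_h)$ have relative entropy $O(h^3/N^2)$. By Pinsker's inequality, their total variation distance is at most $1/4$ when the constant $c$ is small.

Suppose first that, under $n_1$, the policy stops among the first $h$ buyers with probability at least $1/2$. Then it accepts a zero with probability at least $1/2-h/N$, and its regret is $\Omega(1)$.

Otherwise, for every $i\le h$,
$$\Pr\nolimits_{n_1}[\text{reaches }i\text{ and would accept }1]+\Pr\nolimits_{n_2}[\text{reaches }i\text{ and would reject }1]\ge\tfrac14 .$$
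By Lemma 2.2, the two regrets sum to $\Omega(h\cdot\frac1N\cdot\frac hN)=\Omega(N^{-2/3})$. ∎

## 7 Open Questions and Future Work

We determined the large-market cost of unknown demand: its leading constant against the prophet, and its order against the online benchmark. Our results do not determine the unrestricted ratios $\Gamma_{\mathsf{OFF}}(1)$ and $\Gamma_{\mathsf{ON}}(1)$.

Two asymptotic questions also remain. Theorem 1.2 is only an impossibility result, and we have not shown that a quantile policy attains $\kappa_{\rm q}$. A natural candidate uses the rank threshold $x(t_i)t_i/i$. The leading constant in Theorem 1.3 is open as well.

## A Deferred Proofs

### A.1 An identity for the surplus

Fix $n\ge2$. Put $Y_m=y(1-m/n)$, $a_m=Y_m^{1/(n-1)}$ and $p_m=1-r_m$. Define
$$J=\sum_{m=1}^n\int_{w_{m-1}}^{w_m}\big((1-S)^n-p_m^n\big),\qquad T=\int_{w_n}^\infty\big(nS-1+(1-S)^n\big),$$
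$$B_m=p_m^n-nY_mp_m+(n-1)Y_ma_m,\qquad c_m=b+nY_{m-1}-(n-1)Y_ma_m .$$
Convexity of $p\mapsto p^n$ gives $J,T,B_m\ge0$.

Split $\mathsf{OFF}(n)=\int(1-(1-S)^n)$ at $w_n$. This gives
$$\frac{\sigma(n)}\alpha=J+T+\sum_{m=1}^nd_{m-1}(b+p_m^n)-nd_n. \tag{7}$$
Using $d_{m-1}p_m=d_m$, $Y_0=0$ and $Y_n=1$, we can rewrite this as
$$\frac{\sigma(n)}\alpha=J+T+\sum_{m=1}^nd_{m-1}(B_m+c_m). \tag{8}$$

To estimate $c_m$, evaluate $x$ and $y$ at $t=1-m/n$. We have $y''=x(b+y+xy)$, and hence $y'''=O(x')=O(1/(1-t))$. Taylor's formula with integral remainder gives
$$nY_{m-1}=ny+y'+\frac{y''}{2n}+O\Big(\frac1{nm}\Big).$$
Expanding the exponential gives
$$(n-1)Y_ma_m=(n-1)y-xy+\frac{x^2y}{2n}+O(n^{-2}).$$
The differential equation cancels the leading terms, leaving
$$c_m=\frac{x(b+y)}{2n}+O\Big(\frac1{nm}\Big)=O\Big(\frac{\log n}n\Big). \tag{9}$$

### A.2 Proof of Lemma 2.4

Let $\vartheta=n^{-1/100}$, so that $\sigma(n)=O(\vartheta w_n)$. By (7), $bw_n-nd=O(\vartheta w_n)$ or is negative. In either case $w_n=O(nd)$. Since $d_{m-1}\ge d$, equations (8) and (9) give $\sum_mB_m=O(\vartheta n)$.

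*Part 1.* Let $z_m=n\ln(a_m/p_m)$. Then $|z_m|=O(\log n)$, and
$$z_m=nr_m-x(1-m/n)+O(\log^2n/n),$$
$$B_m=a_m^n\big(e^{-z_m}-1+z_m+O(\log^2n/n)\big).$$
We have $a_m^n\ge bm/(2n)$ and $e^{-z}-1+z\ge z^2/(2+|z|)$. Therefore
$$\sum_{m\ge\sqrt\vartheta\,n}z_m^2=O(\sqrt\vartheta\,n\log n).$$
Cauchy–Schwarz on these indices, and the bound $O(\log n)$ on the others, give $\sum_m|z_m|=o(n)$. Hence
$$\sum_{m=1}^n|r_m-x(1-m/n)/n|=o(1).$$
Part 1 follows, because $\sum_l|S_l-r_l|\le r_1=o(1)$ and $d_l/d=\prod_{m=l+1}^np_m^{-1}$.

*Part 2.* Part 1 gives $w_n=(\int_0^1g+o(1))nd$. Criticality gives $w_n=(\alpha+o(1))\mathsf{OFF}(n)$. These prove the first claim. By (9), Part 1 and (1),
$$\alpha\sum_{m=1}^nd_{m-1}c_m=\big(\tfrac12+o(1)\big)d. \tag{10}$$
The second claim now follows from (8).

*Part 3.* We have $d_m\sim d$ because $|m-n|S_0=o(1)$. The second difference of $\sigma$ equals
$$-r_md_{m-1}+\alpha\int_0^\infty S^2(1-S)^{m-1}.$$
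The sequence $r_l$ is monotone, and $x$ is continuous with $x(0)=0$. So the convergence in Part 1 implies $nr_l-x((1-l/n)^+)\to0$ uniformly for $l\ge\varepsilon n$, for each fixed $\varepsilon>0$.

In particular, $r_md_{m-1}=o(d/n)$. The part of the integral above $w_n$ is at most $S_nd=o(d/n)$. The integrand is always $O(n^{-2})$, so the part below $w_{\lceil\varepsilon n\rceil}$ is $O(\varepsilon d/n)$.

Each remaining interval $[w_{l-1},w_l]$ has length $(g+o(1))d$. On it the integrand is $(x^2y+o(1))/n^2$, with $g,x,y$ evaluated at $1-l/n$. Letting $\varepsilon\to0$ and using (1) proves the claim.

*Part 4.* The ratio $(ns-1+(1-s)^n)/s^2$ decreases in $s$. It is therefore $\Omega(n^2/\log n)$ for $s\le10\ln n/n$. Equations (8) and (10) give $T\le\sigma(n)/\alpha$ for large $n$, and the claim follows. ∎

### A.3 Proof of Lemma 5.1

For $F_n$ we have $S(0)=r_1\le\ln(n/b)/(n-1)$. By construction, $J=0$ and $B_m=0$ for $m<n$. Also $B_n=O(n^{-4})$ and $T=O(d_n/n)$.

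Equations (8) and (9) give $\sigma(n)=O(w_n\log n/n)$, so $F_n$ is critical at $n$. Lemma 2.4(1) then gives $d_n=1/g(1)+o(1)=1-\alpha+o(1)$. Finally, (8) and (10) give $\sigma(n)=d_n/2+o(1)$. ∎
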